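# A short convergence proof for the range-relaxed iterated Tikhonov Kaczmarz method for systems of linear ill-posed equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article we give a short, self-contained proof of the convergence theorems of Filippozzi, Rabelo, Boiger and Leitão for the *range-relaxed iterated Tikhonov Kaczmarz* (rriTK) method. The setting is theirs: a solvable finite system of bounded linear equations in Hilbert spaces, with Lagrange multipliers truncated at an arbitrary fixed level. Strong convergence for exact data and semi-convergence both follow from one error estimate, which is uniform over the admissible multipliers. The estimate rests on the Cauchy–Schwarz inequality and the divergence of the harmonic series. Neither theorem requires a Cauchy sequence argument, compactness or a stability result.

Keywords: ill-posed problems, iterated Tikhonov method, Kaczmarz method, strong convergence, semi-convergence

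## 1. Introduction

In this article we simplify the convergence analysis of the rriTK method, which was introduced by Filippozzi, Rabelo, Boiger and Leitão [5].

The *inverse problem* under consideration is to recover $x\in X$ from the system

$$A_i x=y_i,\qquad i=0,\dots,N-1, \tag{1}$$

where $A_i:X\to Y$ are bounded linear operators between Hilbert spaces. The right-hand sides are known through measurements $y_i^\delta$ with

$$\|y_i^\delta-y_i\|\le\delta_i,\qquad i=0,\dots,N-1. \tag{2}$$

We put $\delta:=\max_i\delta_i$, so that $\delta=0$ means exact data, and $\mathbf A:=(A_0,\dots,A_{N-1}):X\to Y^N$.

### 1.1. Convergence proofs for iterated Tikhonov Kaczmarz type methods

The rriTK method visits the equations cyclically. It skips an equation whose residual is already of the order of the noise, and otherwise performs a Tikhonov step. As in [1], the multiplier may be any number that places the new residual in a prescribed range. It is then truncated at a fixed level $\lambda_{\max}$.

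Suppose that (1) is solvable, and let $x^\dagger$ be the solution closest to the initial guess $x_0$. The main results of [5] state that the iterates converge strongly to $x^\dagger$ for exact data [5, theorem 3.2], and that the stopped iterates converge strongly to $x^\dagger$ as $\delta\to0$ [5, theorem 4.4].

The proofs follow the scheme of Hanke, Neubauer and Scherzer [6], which has three stages:

1. For exact data, a cycle of least weighted residual is selected between any two indices. Two inner product estimates then show that the iterates form a Cauchy sequence, whose limit is identified afterwards.
2. A stability theorem compares noisy iterates with exact ones. Since the multipliers are not unique, this involves repeated extraction of subsequences.
3. Semi-convergence is deduced, with separate arguments for bounded and unbounded stopping indices.

The scheme was applied to constant multipliers in [4], and its Cauchy sequence argument remains in use (see, e.g., [10, theorem 2.1]). It has the merit of extending to nonlinear equations.

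### 1.2. A direct error estimate

For the linear system (1) we replace all three stages by a single estimate (proposition 3.1). The idea is easiest to see for exact data. The errors $e_n=x_n-x^\dagger$ have nonincreasing norms, and the residuals $\|\mathbf Ae_n\|$ are square summable. Square summability has two consequences:

$$e_n=e_0+\mathbf A^*v_n\ \text{ with }\ \|v_n\|=O(\sqrt n),\qquad\text{and}\qquad \liminf_{n\to\infty}\sqrt n\,\|\mathbf Ae_n\|=0 .$$

Now $e_0$ is as close as we wish to some $\mathbf A^*w$, and then $\|e_n\|^2$ is close to $\langle w+v_n,\mathbf Ae_n\rangle$. Hence the error is small for some $n$, and it stays small afterwards. Noise does not disturb this calculation during the first $\delta^{-2}$ steps, so semi-convergence follows as well.

The ingredients have precedents. Playing a square summable sequence against its own partial sums is the device of Jones [9] for projection pursuit, and of Boyle and Dykstra [3] for Dykstra's algorithm. Borodin and Kopecká [2] build on Jones' proof to treat remote and cyclic projections. Jin and Wang [8, (3.11)] bound the error of a dual gradient method with constant step by the product of a dual variable and a residual. Approximating $e_0$ by $\mathbf A^*w$ is the idea behind approximate source conditions [7]. The elementary estimates in subsection 2.3 are variants of those in [1, 5].

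Our contribution is to combine these ideas into a bound for finitely many steps that holds directly for noisy data. No result of the cited papers is used in the proofs.

### 1.3. Outline of the manuscript

Section 2 describes the method and proves the basic estimates. Section 3 contains the error estimate and convergence for exact data (theorem 3.2). Section 4 derives semi-convergence (theorem 4.2). For completeness it also gives a brief proof of stability (theorem 4.1), on which nothing else depends. Section 5 contains concluding remarks.

## 2. The range-relaxed iterated Tikhonov Kaczmarz method

We fix the assumptions in subsection 2.1, recall the algorithm in subsection 2.2, and estimate its steps and residuals in subsection 2.3. Exact and noisy data are treated together.

### 2.1. Main assumptions

The following hypotheses are in force throughout.

**(A1)** System (1) has a solution.

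**(A2)** The operators $A_i$ are linear, and $\|A_i\|\le C$ for all $i$ and some $C>0$.

We take the spaces to be real; in the complex case one uses the real part of the inner product. The solution $x^\dagger$ is the orthogonal projection of $x_0$ onto the solution set, which is a translate of the null space $\mathcal N(\mathbf A)$. Therefore

$$e_0:=x_0-x^\dagger\in\mathcal N(\mathbf A)^\perp=\overline{\mathcal R(\mathbf A^*)}. \tag{3}$$

### 2.2. Description of the method

Step $k$ uses equation $i=[k]:=k \bmod N$. Given $x_k^\delta$ and $\lambda\ge0$, the functional $\lambda\|A_ix-y_i^\delta\|^2+\|x-x_k^\delta\|^2$ has the unique minimizer

$$z_k(\lambda)=x_k^\delta+\lambda(I+\lambda A_i^*A_i)^{-1}A_i^*(y_i^\delta-A_ix_k^\delta). \tag{4}$$

Its optimality condition reads

$$z_k(\lambda)-x_k^\delta=\lambda A_i^*\big(y_i^\delta-A_iz_k(\lambda)\big). \tag{5}$$

We write $\rho_k(\lambda):=\|y_i^\delta-A_iz_k(\lambda)\|$, so that $\rho_k(0)$ is the residual before the step. The following is [5, algorithm 1], with $p,q$ in place of $\bar p,\bar{\bar p}$.

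> **Algorithm 1 (rriTK).** Fix $x_0^\delta=x_0\in X$, $\tau>1$, $0<p<q<1$ and $0<\lambda_{\max}<\infty$, all independent of the noise. For $k=0,1,\dots$ and $i=[k]$:
>
> 1. If $\rho_k(0)\le\tau\delta_i$, put $\lambda_k=0$. The step is *skipped*.
> 2. Otherwise the step is *active*. Choose any $\mu>0$ with
> $$p\,\rho_k(0)+(1-p)\delta_i\ \le\ \rho_k(\mu)\ \le\ q\,\rho_k(0)+(1-q)\delta_i, \tag{6}$$
> and put $\lambda_k=\min\{\mu,\lambda_{\max}\}$.
> 3. Put $x_{k+1}^\delta=z_k(\lambda_k)$.
>
> The stopping index $k_*$ is the least multiple of $N$ such that the steps $k_*,\dots,k_*+N-1$ are all skipped.

We call any infinite sequence $(x_k^\delta)$ produced by these three rules a *run*. If $k_*$ is finite, then $x^\delta_{k_*}$ passes all $N$ residual tests, so the run is constant from $k_*$ on.

**Remark 2.1 (The method is well defined).** The function $\rho_k$ is continuous by (4). It is nonincreasing, because adding the inequalities that express the minimality of $z_k(\lambda)$ and $z_k(\lambda')$ gives $(\lambda'-\lambda)(\rho_k(\lambda')^2-\rho_k(\lambda)^2)\le0$. Comparing $z_k(\lambda)$ with $x^\dagger$ gives

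$$\rho_k(\lambda)^2\le\delta_i^2+\|x_k^\delta-x^\dagger\|^2/\lambda,\qquad\lambda>0. \tag{7}$$

At an active step the range in (6) lies strictly between $\delta_i$ and $\rho_k(0)$. Hence an admissible $\mu$ exists.

### 2.3. Preliminary results

For a given run we use the notation

$$e_k:=x_k^\delta-x^\dagger,\qquad b_k:=y_{[k]}^\delta-A_{[k]}x_{k+1}^\delta,\qquad h_k:=e_{k+1}-e_k .$$

By (5) and (1),

$$h_k=\lambda_kA_{[k]}^*b_k,\qquad b_k+A_{[k]}e_{k+1}=y_{[k]}^\delta-y_{[k]}. \tag{8}$$

The range (6) enters the convergence proofs only through the next lemma.

**Lemma 2.2.** *Let $\theta:=q+(1-q)/\tau<1$ and $\lambda_{\min}:=\min\{\lambda_{\max},(\theta^{-1}-1)C^{-2}\}>0$. At every active step, $\|b_k\|\ge\delta_{[k]}$ and $\lambda_k\ge\lambda_{\min}$.*

**Proof.** Since $\lambda_k\le\mu$, we have $\|b_k\|=\rho_k(\lambda_k)\ge\rho_k(\mu)\ge\delta_{[k]}$. By (5), (6) and $\delta_{[k]}<\rho_k(0)/\tau$,

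$$\rho_k(0)\le\rho_k(\mu)+C\|z_k(\mu)-x_k^\delta\|\le(1+\mu C^2)\rho_k(\mu)\le(1+\mu C^2)\,\theta\,\rho_k(0).$$

Thus $\mu\ge(\theta^{-1}-1)C^{-2}$. □

Next we bound the step and the current residual by the decrease of the error.

**Proposition 2.3.** *Along every run, $\|e_k\|$ is nonincreasing. Let $g_k:=(\|e_k\|^2-\|e_{k+1}\|^2)^{1/2}$ and $c:=C+\lambda_{\min}^{-1/2}$. Then $\sum_kg_k^2\le\|e_0\|^2$, and*

$$\|h_k\|\le g_k,\qquad \|A_{[k]}e_k\|\le\begin{cases}c\,g_k&\text{if step }k\text{ is active},\\ (\tau+1)\delta&\text{if step }k\text{ is skipped}.\end{cases} \tag{9}$$

**Proof.** Let $i=[k]$. At a skipped step $h_k=0$, and (9) follows from (2). At an active step, (8) and lemma 2.2 give $\|b_k+A_ie_{k+1}\|\le\delta_i\le\|b_k\|$. Squaring shows that $-2\langle b_k,A_ie_{k+1}\rangle\ge\|A_ie_{k+1}\|^2$. Hence

$$\|e_k\|^2-\|e_{k+1}\|^2=\|h_k\|^2-2\lambda_k\langle b_k,A_ie_{k+1}\rangle\ge\|h_k\|^2+\lambda_{\min}\|A_ie_{k+1}\|^2 .$$

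This yields monotonicity, $\|h_k\|\le g_k$, and $\|A_ie_k\|\le C\|h_k\|+\|A_ie_{k+1}\|\le cg_k$. The sum of the $g_k^2$ telescopes. □

Two consequences are a bound for the residual of the whole system and the finiteness of the stopping index.

**Corollary 2.4.** *There is a constant $K>0$, depending only on $N,C,\tau,q,\lambda_{\max}$ and $\|e_0\|$, such that every run satisfies*

$$\sum_{n=1}^m\big(\|\mathbf Ae_n\|+\delta\big)^2\le K^2\qquad\text{whenever } m\delta^2\le1. \tag{10}$$

**Proof.** Given $n$ and $i$, take $k\in\{n,\dots,n+N-1\}$ with $[k]=i$. By (9) and $C\le c$,

$$\|A_ie_n\|\le\|A_ie_k\|+C\|e_k-e_n\|\le(\tau+1)\delta+c\,(g_n+\dots+g_k).$$

Thus $\|\mathbf Ae_n\|+\delta\le c_1(\delta+g_n+\dots+g_{n+N-1})$ with $c_1:=\sqrt N\max\{c,\tau+2\}$. Squaring and summing over $n$ gives (10) with $K^2:=c_1^2(N+1)(1+N\|e_0\|^2)$. □

**Corollary 2.5.** *If $\delta_{\min}:=\min_i\delta_i>0$, then $k_*\le Nc^2\|e_0\|^2\big/\big((\tau-1)\delta_{\min}\big)^2$.*

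**Proof.** An active step has $cg_k\ge\|A_{[k]}e_k\|>(\tau-1)\delta_{\min}$. Each cycle of $N$ steps before $k_*$ contains an active step, and $\sum_k g_k^2\le\|e_0\|^2$. □

## 3. An error estimate and convergence for exact data

The goal of this section is to convert the residual bound (10) into an error bound. We allow $\delta\ge0$, because the same estimate serves in section 4.

**Proposition 3.1.** *Under (A1) and (A2), every run of algorithm 1 satisfies*

$$\|e_m\|^2\le\|e_0\|\,\|e_0-\mathbf A^*w\|+\frac{K\big(\|w\|+\lambda_{\max}K\big)}{\sqrt{\ln(m+1)}} \tag{11}$$

*for all $w\in Y^N$ and all integers $m\ge1$ with $m\delta^2\le1$.*

**Proof.** Since $\sum_{n=1}^m1/n\ge\ln(m+1)$, inequality (10) provides an index $n\in\{1,\dots,m\}$ with

$$\|\mathbf Ae_n\|\le\frac K{\sqrt{n\ln(m+1)}}. \tag{12}$$

By (8) we have $\|b_k\|\le\|\mathbf Ae_{k+1}\|+\delta$. So (10) and the Cauchy–Schwarz inequality give $\sum_{k<n}\|b_k\|\le K\sqrt n$. Taking the inner product of $e_n=e_0+\sum_{k<n}\lambda_kA_{[k]}^*b_k$ with $e_n$, we obtain

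$$\begin{aligned}\|e_n\|^2&=\langle e_0-\mathbf A^*w,e_n\rangle+\langle w,\mathbf Ae_n\rangle+\sum_{k<n}\lambda_k\langle b_k,A_{[k]}e_n\rangle\\ &\le\|e_0\|\,\|e_0-\mathbf A^*w\|+\big(\|w\|+\lambda_{\max}K\sqrt n\big)\|\mathbf Ae_n\| .\end{aligned}$$

Now insert (12) and use $\|e_m\|\le\|e_n\|$. □

**Theorem 3.2 (Convergence for exact data).** *Under (A1) and (A2), every run $(x_k)$ of algorithm 1 with $\delta=0$ converges strongly to $x^\dagger$.*

**Proof.** Here (11) holds for all $m\ge1$. Hence $\lim_m\|e_m\|^2\le\|e_0\|\,\|e_0-\mathbf A^*w\|$ for every $w$. By (3), the infimum of the right-hand side over $w$ is zero. □

## 4. Convergence for noisy data

In this section we consider positive noise levels $(\delta_0^j,\dots,\delta_{N-1}^j)$, $j\in\mathbb N$, whose maxima $\delta^j$ tend to zero, together with data satisfying (2). For each $j$, let $(x_k^j)_k$ be any corresponding run, with multipliers $\lambda_k^j$ and stopping index $k_*^j$.

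The first theorem recovers [5, theorem 4.3]. It is not used in the proof of semi-convergence and may be skipped.

**Theorem 4.1 (Stability).** *Under (A1) and (A2), there are a run $(x_k)$ for exact data and a subsequence of the indices $j$ along which $x_k^j\to x_k$ for every $k$.*

**Proof.** By a diagonal argument we may assume that $\lambda_k^j\to\lambda_k\in[0,\lambda_{\max}]$ for every $k$. Define $x_{k+1}:=z_k(\lambda_k)$, where $z_k$ and $\rho_k$ now refer to $x_k$ and the exact data. Formula (4) is jointly continuous in the multiplier, the iterate and the data. Hence $x_k^j\to x_k$ by induction on $k$.

It remains to check that each step is allowed by algorithm 1. If $\rho_k(0)=0$, then $x_{k+1}=x_k$, as required. Otherwise step $k$ of the $j$th run is active for large $j$. In that run, the lower bound in (6) holds with $\lambda_k^j$ in place of $\mu$, by monotonicity (remark 2.1). So does the upper bound if $\lambda_k^j<\lambda_{\max}$. In the limit we get $\rho_k(\lambda_k)\ge p\rho_k(0)$, and one of two cases occurs.

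- We have $\rho_k(\lambda_k)\le q\rho_k(0)$. Then $\mu:=\lambda_k$ is positive and satisfies (6).
- We have $\rho_k(\lambda_k)>q\rho_k(0)$ and $\lambda_k=\lambda_{\max}$. Then continuity and (7) provide $\mu>\lambda_{\max}$ with $\rho_k(\mu)=q\rho_k(0)$.

In both cases $\lambda_k=\min\{\mu,\lambda_{\max}\}$ for an admissible $\mu$. □

**Theorem 4.2 (Semi-convergence).** *Assume (A1) and (A2). If all $\delta_i>0$ and $\delta<1$, then every run of algorithm 1 has a finite stopping index and satisfies*

$$\|x_{k_*}^\delta-x^\dagger\|^2\le\|e_0\|\,\|e_0-\mathbf A^*w\|+\frac{K\big(\|w\|+\lambda_{\max}K\big)}{\sqrt{2\,|\ln\delta|}}\qquad\text{for all }w\in Y^N. \tag{13}$$

*In particular, $x^j_{k_*^j}\to x^\dagger$ strongly as $j\to\infty$.*

**Proof.** The index $k_*$ is finite by corollary 2.5. The sequence $\|e_k\|$ is nonincreasing and is constant from $k_*$ on, so $\|e_{k_*}\|\le\|e_m\|$ for every $m$. Taking $m=\lfloor\delta^{-2}\rfloor$ in (11) gives (13).

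Since $K$ does not depend on $j$, it follows that

$$\limsup_{j\to\infty}\|x^j_{k_*^j}-x^\dagger\|^2\le\|e_0\|\inf_{w\in Y^N}\|e_0-\mathbf A^*w\|=0,$$

where the last equality is (3). □

The conclusion of [5, theorem 4.4] is phrased in terms of subsequences of subsequences. It is equivalent to the last assertion of theorem 4.2.

## 5. Conclusions

We have proved the convergence, stability and semi-convergence theorems of [5] with no additional hypothesis. Once the residuals are known to satisfy (10), one inner product gives both convergence for exact data and semi-convergence.

The bounds (11) and (13) are uniform over all admissible choices of the multipliers and all data satisfying (2). We do not claim that their logarithmic rates are sharp.

The argument uses the linearity of the operators. As in algorithm 1 of [5], it also uses a finite truncation level $\lambda_{\max}$, which is arbitrary but independent of the noise. Nonlinear systems and the untruncated iteration are not treated here.
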